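# Unimodal $L_1$ Regression on Sliding, Nested and Arbitrary Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $L_1$ unimodal regressions of many windows of one sequence. All prefixes, or all positions of a sliding window, can be solved in $O(n\log n)$ total time. Nested windows are harder: they encode both $(\min,+)$ convolution and the detection of four-term arithmetic progressions. Nevertheless, for polynomially bounded integer data and any $\delta>0$, truly subquadratic preprocessing suffices to answer every window exactly in $O(n^\delta)$ time.

## 1 Introduction

Let $\mathbf x=[x_1,\dots,x_n]$ take at most $K\ge2$ distinct real values. For $0\le i\le j\le n$, the *window* $(i,j]$ is $[x_{i+1},\dots,x_j]$. Let $F(i,j)$, $G(i,j)$ and $U(i,j)$ be the minimum of $\sum_{i<t\le j}|x_t-w_t|$ over nondecreasing, nonincreasing and unimodal $\mathbf w$, respectively. Then

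$$U(i,j)=\min_{i\le m\le j}\{F(i,m)+G(m,j)\}.$$

We call $m$ a *split*, and write $\mu(i,j)$ for the smallest optimal split. To *solve* a window is to find $U(i,j)$ and $\mu(i,j)$. Two isotonic regressions then give the fitted values.

Boyarshinov and Magdon-Ismail [5] proved that the peak of an $L_\infty$ unimodal regression may be placed at any maximum of the data. In that norm, one range maximum query therefore locates the peak of a window. We ask what replaces this rule in $L_1$: how much work can different windows share?

The *nesting depth* of a family of windows is the largest $d$ for which it has members with $i_1<\dots<i_d$ and $j_d<\dots<j_1$. We prove the following.

- (i) Any $q$ windows of nesting depth $d$ can be solved in $O(nd\log K+q)$ time. Prefixes and sliding windows have $d=1$.
- (ii) An $O(n^\alpha)$ algorithm for nested windows gives $O(n^\alpha)$ algorithms for $(\min,+)$ convolution and for detecting a four-term arithmetic progression in a subset of $\{0,\dots,n\}$.
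- (iii) There is an absolute constant $c_0>0$ such that, for each fixed $0<\delta\le1$, after $O(n^{2-c_0\delta})$ expected preprocessing time any window can be solved in $O(n^\delta)$ time.

Result (i) is deterministic and holds for real data. In (ii) and (iii), the data are integers of magnitude $n^{O(1)}$ on a word RAM. The answers in (iii) are always correct, but $c_0$ is tiny, so its interest is theoretical.

Sliding windows arise when one tracks the peak of a signal with outliers. Nested windows arise when one checks whether an estimated peak survives widening the range of observation.

After reviewing earlier work, we derive a formula for $F$. We then treat sliding, nested and arbitrary windows in turn.

### 1.1 Previous Work

Stout [17] solves one $L_1$ unimodal regression in $O(n\log n)$ time through prefix-isotonic regression, and shows that the latter problem can sort. A single $L_1$ isotonic regression takes $O(n\log K)$ time [5], or $O(n\log\log n)$ time [14]. Lipschitz variants are treated in [1], and sequential unimodal fitting under linear losses in [12]. We have not found the window problem in the literature. Applied to $n$ windows, even to the prefixes, Stout's algorithm takes $O(n^2\log n)$ time.

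Several of our tools are known. Decomposition by thresholds appears in [5, 13], and the heap computation of isotonic errors in [15]. Our way of joining two heap computations resembles that of [8]. Monotonicity of optimal turning points is used for least squares in [9]. Algorithm 1 adapts a search scheme of Wilber [18].

The two problems in (ii) received truly subquadratic algorithms only in 2026. For $(\min,+)$ convolution this is due to Alman and Vassilevska Williams [4]. For progressions it follows from new hyperclique algorithms [3, 6, 11] and a reduction in [10]. We need a weighted problem that contains both. Fischer [11] obtains faster algorithms for minimum-weight $k$-cliques in $h$-uniform hypergraphs when $k>2h$, whereas our case is $k=4$, $h=3$. That case may also follow from the methods of those papers or of [19], but we prove it in Section 4.1. We claim no novelty for Lemma 4.3, whose pruning of a construction of Schönhage [16] and Coppersmith [7] we attribute to [4].

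The main new step is in Section 5. General windows do not have the linear structure of a convolution. We show that those which a simple approximation fails to settle almost always do.

## 2 $L_1$-Isotonic Regression on Windows

Fix a threshold $\gamma$. Let $\sigma_t=1$ if $x_t>\gamma$ and $\sigma_t=-1$ otherwise, and let $P(t)=\sigma_1+\dots+\sigma_t$. Let $N^-(i,j)$ count the entries of $(i,j]$ that are at most $\gamma$.

**Lemma 2.1** *$F(i,j)=\int e_\gamma(i,j)\,d\gamma$, where $e_\gamma(i,j)=N^-(i,j)-P(i)+\min_{[i,j]}P$.*

**Proof:** For nondecreasing $\mathbf w$, the indices with $w_t>\gamma$ form a suffix $(p,j]$. The number of $t$ for which exactly one of $x_t,w_t$ exceeds $\gamma$ is $N^-(i,j)-P(i)+P(p)$. Its integral is the error of $\mathbf w$, which proves one inequality.

For $p<p'$, the difference $P(p')-P(p)$ is nonincreasing in $\gamma$. Hence the smallest minimizer $p(\gamma)$ of $P$ on $[i,j]$ rises monotonically from $i$ to $j$. The sequence $w_t=\inf\{\gamma:p(\gamma)\ge t\}$ attains the bound. ■

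**Corollary 2.2** *If $i\le i'\le j\le j'$, then $F(i,j)+F(i',j')\le F(i,j')+F(i',j)$. The same holds for $G$.*

**Proof:** Consider the minima of $P$ on $[i,j]$ and $[i',j']$. The smaller equals the minimum on the union, and the larger is at most the minimum on the intersection. The other terms of $e_\gamma$ cancel. For $G$, negate the data. ■

Fix a position $c$, called the *anchor*. Start with an empty multiset. For $t=c+1,c+2,\dots$, insert two copies of $x_t$, then delete a largest element and call it $b_t$. Start again with an empty multiset. For $t=c,c-1,\dots$, insert two copies of $x_t$, then delete a smallest element and call it $a_t$. For $i\le c\le j$, put

$$k_\gamma(i)=\#\{t\in(i,c]:a_t>\gamma\},\qquad z_\gamma(j)=\#\{t\in(c,j]:b_t\le\gamma\}.$$

**Proposition 2.3** *We have $F(i,c)=\sum_{i<t\le c}(x_t-a_t)$, $F(c,j)=\sum_{c<t\le j}(b_t-x_t)$, and*

$$F(i,j)=F(i,c)+F(c,j)+\int\min\{k_\gamma(i),z_\gamma(j)\}\,d\gamma.\tag{1}$$

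**Proof:** In the rightward scan, the number $y_t$ of stored elements above $\gamma$ satisfies $y_t=\max(y_{t-1}+\sigma_t,0)$. Thus $y_t=P(t)-\min_{[c,t]}P$. We have $b_t\le\gamma$ exactly when $y_{t-1}=0$ and $\sigma_t=-1$, that is, when the running minimum drops. So $z_\gamma(j)=P(c)-\min_{[c,j]}P$. Symmetrically, $k_\gamma(i)=P(c)-\min_{[i,c]}P$. It follows that

$$e_\gamma(i,c)=c-i-N^-(i,c)-k_\gamma(i),\qquad e_\gamma(c,j)=N^-(c,j)-z_\gamma(j),$$

and that $e_\gamma(i,j)-e_\gamma(i,c)-e_\gamma(c,j)=\min\{k_\gamma(i),z_\gamma(j)\}$. Integrate these three identities. ■

**Corollary 2.4** *Let $l\le c\le r$. Given the ranks of the data, $O((r-l+1)\log K)$ preprocessing lets us evaluate $F(i,j)$, $G(i,j)$, $k_\gamma(i)$ and $z_\gamma(j)$ in $O(\log K)$ time whenever $l\le i\le c\le j\le r$.*

**Proof:** Among the $j-c$ largest of $a_{i+1},\dots,a_c,b_{c+1},\dots,b_j$, the number above $\gamma$ is $j-c-z_\gamma(j)+\min\{k_\gamma(i),z_\gamma(j)\}$. So the integral in (1) is the sum of these largest elements minus $\sum_{c<t\le j}b_t$.

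Compute the $a_t,b_t$ using search trees with multiplicities. Insert them in order of $t$ into a persistent binary tree on the $K$ ranks, storing counts and sums. One simultaneous descent of versions $i$ and $j$ gives the required sum, and the counts are obtained in the same way. Repeat with $-\mathbf x$ for $G$. ■

We call this preprocessing *anchoring $c$ on $[l,r]$*. The ranks are computed once, in $O(n\log K)$ time.

## 3 $L_1$ Unimodal Regression on Sliding Windows

Let $C(i,m,j)=F(i,m)+G(m,j)$. We break ties by adding an infinitesimal positive multiple of $m$, so that best splits are unique.

**Lemma 3.1** *If $i\le i'\le m<m'\le j\le j'$, then*

$$C(i,m,j)+C(i',m',j')\le C(i,m',j)+C(i',m,j').$$

*Consequently $\mu(i,j)\le\mu(i',j')$ whenever $i\le i'$ and $j\le j'$. This remains true if splits are restricted to $m\ge l$, where $l\le j$.*

**Proof:** Add the inequalities of Corollary 2.2 for $F$ and $G$. If the best splits were in the opposite order, both would be admissible for both windows, and they would violate this inequality. ■

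A *chain* is a sequence of windows whose two ends are both nondecreasing. By the lemma, windows of a chain and splits admissible for all of them form a Monge matrix. The row minima of an $r\times s$ Monge matrix can be found with $O(r+s)$ evaluations and operations [2].

A chain is *full* if it runs from $(0,0]$ to $(n,n]$, advancing one end by one at each step. A full chain has $2n+1$ windows. Every chain extends to a full one, by advancing the right end first.

### 3.1 Sliding Windows: Algorithms

Algorithm 1 handles consecutive windows of a full chain that share a position $c$, and considers only splits $m\ge c$. It chooses anchors adaptively so that their ranges have linear total length.

**Algorithm 1** Best splits to the right of a common position.

```
 1: // Input: consecutive windows (i_k, j_k], k = 1..r, with i_k ≤ c ≤ j_k.
 2: // Output: best[k], the best split of window k in [c, j_k], and its cost.
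 3: Anchor c on [i_1, j_r];  l ← c;  k ← 1;  best[·] ← ∞
 4: while k ≤ r do
 5:    h ← j_k;  s ← h − l + 1;  k' ← min(k + s − 1, r)
 6:    Anchor both h and j_k' on [l, j_k']
 7:    Find the row minima for windows k..k' and splits l..h; update best
 8:    Scan [l, j_k'] for the best split m of window k'
 9:    if m ≤ h then k ← k' + 1
10:    else l ← h + 1, and advance k until j_k = l
```

The algorithm maintains three invariants: $l\le j_k$; windows before $k$ are finished; and the answer for any other window is either recorded in `best` or is at least $l$. If $m\le h$, Lemma 3.1 shows that line 7 has finished windows $k,\dots,k'$. If $m>h$, it shows that windows after $k'$ do not need the splits $l,\dots,h$, while windows $k,\dots,k'$ have already examined them. In both cases the invariants persist.

The anchor $c$ supplies every value of $F$, and line 6 supplies every value of $G$. Since $j_{k'}-l<2s$, an iteration costs $O(s\log K)$. Every iteration but the last increases $k+l$ by at least $s$. The total time is therefore $O((r+j_r-i_1)\log K)$. Running the algorithm on the reversed sequence handles the splits $m\le c$.

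To solve a full chain, divide it into groups. Let $c_g$ be the right end of the first unassigned window, and let group $g$ consist of all unassigned windows with left end at most $c_g$. These windows share $c_g$. The $c_g$ increase, and group $g$ lies in $[c_{g-1},c_{g+1}]$, with $0$ and $n$ used at the extremes. These ranges have total length at most $2n$, so the chain costs $O(n\log K)$.

For a general family, radix sort the windows by $(i,j)$ and remove duplicates. Append each window to the first chain whose last right end is at most $j$, opening a new chain if necessary. A window placed in any chain after the first lies strictly inside the current last window of the preceding chain. Hence at most $d$ chains are opened. For fixed $i$, the chosen chain index is nonincreasing in $j$, so the assignment takes $O(nd+q)$ time. This proves the first result.

**Theorem 3.2** *Any $q$ windows of nesting depth $d$ can be solved in $O(nd\log K+q)$ time.*

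For large $B$, the prefix-unimodal errors of $[B,-x_1,\dots,-x_n]$ are the prefix-isotonic errors of $\mathbf x$. The bound $O(n\log n)$ for prefixes is therefore optimal in the sense of Stout's reduction from sorting [17].

## 4 $L_1$ Unimodal Regression on Nested Windows

When a window grows at both ends, the two ends pull the split in opposite directions. We show that these effects can be made to cancel.

**Proposition 4.1** *Let $f,g$ be concave integer sequences on $\{0,\dots,2L\}$, and let $h$ be any integer sequence on $\{0,\dots,L\}$. In $O(L)$ time one can construct a sequence of length $20L+1$ and constants $\Delta,\Delta_0$ with the following property. For $0\le s,t\le L$, the window omitting the first $2s$ and last $2(L-t)$ entries has unimodal error*

$$2\min_{0\le m\le L}\{f(m+s)+g(m+t)+h(m)\}+2\Delta(t-s)+\Delta_0 .$$

**Proof:** Let $\Delta\ge1$ bound the absolute increments of $f$ and $g$, and let $B=2\Delta$. For $1\le r\le2L$, put

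$$d_r=f(r)-f(r-1)+\Delta,\qquad d'_r=g(2L-r)-g(2L-r+1)+\Delta.$$

Both sequences are nonincreasing and lie in $[0,B]$. Define *spikes* $Z_m=Z-2h(m)$, with $Z$ chosen so that every spike is at least $12LB$. Writing exponents for repetition, take

$$B^{4L},\ d_1,\dots,d_{2L},\ 0^{2L},\ Z_0,0^3,Z_1,0^3,\dots,0^3,Z_L,\ 0^{2L},\ d'_{2L},\dots,d'_1,\ B^{4L}.$$

Apply Proposition 2.3 with the anchor at the left end of the window. Each $d_r$ deletes a $B$, leaving $2(L-s)$ copies of $B$ and two copies of every $d_r$. The next $2L$ zeros delete those copies of $B$ and both copies of $d_1,\dots,d_s$. Each spike deletes one copy of itself. The three zeros after it delete the other copy and both copies of the next $d_r$. So the isotonic error up to $Z_m$, with or without $Z_m$ itself, is

$$\sum_r(B-d_r)+2(L-s)B+2\sum_{r\le m+s}d_r+\sum_{l<m}Z_l .$$

Symmetrically, the error on the right is

$$\sum_r(B-d'_r)+2tB+2\sum_{r\le2L-m-t}d'_r+\sum_{l>m}Z_l .$$

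The partial sums telescope. A split adjacent to $Z_m$ thus costs $2[f(m+s)+g(m+t)+h(m)]+2\Delta(t-s)+\Delta_0$, where $\Delta_0$ is independent of $m,s,t$.

This cost is at most $\sum_lZ_l-Z_m+12LB\le\sum_lZ_l$, as one sees by fitting zero everywhere except at $Z_m$. A split adjacent to no spike costs at least $\sum_l Z_l$, since every spike then forms its own violating pair with a neighbouring zero. ■

Now let $u,v$ be arbitrary integer sequences on $\{0,\dots,2L\}$, bounded in absolute value by $D/2$. Then $f(r)=u(r)-3Dr^2$ and $g(r)=v(r)-Dr^2$ are concave. The choices $(s,t)=(L-\tau,3\tau)$, for $0\le\tau\le L/3$, give nested windows. Since $3s+t=3L$, adding $4Dm^2+6DLm$ to $h(m)$ cancels all the added terms that involve $m$. The errors of these windows therefore reveal

$$\min_m\{h(m)+u(L+m-\tau)+v(m+3\tau)\}.\tag{2}$$

With $v=0$ and $u$ reversed, (2) is $(\min,+)$ convolution.

For progressions in $A\subseteq[0,L/3]$, set $h(3a)=-3a$, $u(L+2a)=0$ and $v(6a)=0$ for $a\in A$, and make all other entries large. A term of (2) avoids large entries exactly when $m=3a_3$, $m+3\tau=6a_2$ and $m-\tau=2a_4$ with $a_2,a_3,a_4\in A$. This says that $\tau,a_2,a_3,a_4$ is a progression. So an increasing progression starts at $\tau\in A$ if and only if (2) is less than $-3\tau$. We have shown the following.

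**Theorem 4.2** *If nested windows can be solved in $O(n^\alpha)$ time, $\alpha\ge1$, then so can $(\min,+)$ convolution and four-term progression detection.*

### 4.1 Three-Term Convolution: Algorithms

We next evaluate expressions such as (2) in subquadratic time. Notation in this subsection is local to it.

**Lemma 4.3** *Fix $e\ge1$. For all large $\kappa$, the following can be constructed in $\kappa^{O(1)}$ time:*

- *an integer $Q$, and integer linear forms $f_t,g_t$ $(t\in T)$ on $Q$-tuples of vectors in $\mathbb Z^\kappa$;*
- *a family $\Pi$ of at most $Q^2/\kappa^e$ subsets of $T$, each of size at most $\kappa^2$;*
- *for $1\le y,z\le Q$, lists $T_{yz}\subseteq T$ and $\Pi_{yz}\subseteq\Pi$ of at most $\kappa^{1/16}$ members each.*

*For all $Q$-tuples $u,v$, they satisfy*

$$\langle u_y,v_z\rangle=\sum_{t\in T_{yz}}f_t(u)g_t(v)+\sum_{\pi\in\Pi_{yz}}\sum_{t\in\pi}f_t(u)g_t(v).$$

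**Proof:** Take left variables $\xi_1,\xi_2,\xi_3,p_{rs}$ and right variables $\eta_1,\eta_2,\eta_3,q_{rs}$, where $r,s\in\{1,2\}$. Extend $p$ to a $3\times3$ array with zero third column and zero column sums. Extend $q$ to one with zero third row and zero row sums. Schönhage's identity is

$$\sum_{r,s\le3}(\xi_r+p_{rs})(\eta_s+q_{rs})-\Big(\sum_r\xi_r\Big)\Big(\sum_s\eta_s\Big)=\sum_{r,s\le2}p_{rs}q_{rs}.$$

Label its ten products by the pairs $(r,s)$ and by $*$. Let $m=\lceil\log_4\kappa\rceil$, $j=\lceil\theta m\rceil$ and $L=\lambda m$, for constants $\theta,\lambda$ chosen below.

Take the $L$th tensor power. Its products $f_tg_t$ are indexed by words $t$ of $L$ labels, and its variables by words of $L$ variables. Set to zero every variable that does not have exactly $m$ letters of type $p$ or $q$.

Fix a set $S$ of $m$ positions, and labels $(r_i,s_i)$ at the positions outside $S$. Sum $f_tg_t$ over all $10^m$ completions $t$. By the identity, every surviving variable has a letter of type $p$ or $q$ throughout $S$, and hence nowhere else. The sum is therefore the inner product of two vectors of dimension $4^m$, one indexed by $(S,(r_i))$ and the other by $(S,(s_i))$.

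Thus each $S$ supplies all inner products between two groups of $3^{L-m}$ vectors, on its own variables. Let $R=\lfloor\binom Lm^{1/2}\rfloor$ and $Q=R\,3^{L-m}$. Cut $u$ and $v$ into $R$ groups each, and give each pair of groups its own $S$.

For a given $(y,z)$, put in $T_{yz}$ the completions with fewer than $j$ non-$*$ labels in $S$. Partition the other completions according to their restriction to $S$ up to and including the $j$th non-$*$ label. These classes form $\Pi_{yz}$. Both lists have size at most $\sum_{i\le j}\binom mi9^i\le(25m/j)^j$, which is at most $\kappa^{1/16}$ for small $\theta$. Each class has at most $10^m\le\kappa^2$ words.

A class is determined by the set $S'$ of the other $m-j$ positions of $S$, the labels outside $S'$, and the number of initial positions of $S'$ forced to be $*$. Hence

$$\frac{|\Pi|}{Q^2}\le\frac{4(m+1)\binom L{m-j}9^{L-m+j}}{\binom Lm9^{L-m}}\le4(m+1)\Big(\frac9{\lambda-1}\Big)^j.$$

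This is at most $\kappa^{-e}$ for a large integer $\lambda$. ■

**Corollary 4.4** *There is a constant $e_1$ such that two lists of $N_1,N_2\ge1$ vectors in $\mathbb Z^\kappa$ can be preprocessed in $O(N_1N_2/\kappa+(N_1+N_2)\kappa^{e_1})$ operations, after which any inner product between the lists takes $O(\kappa^{1/16})$ operations.*

**Proof:** Take $e=3$ and cut the lists into $Q$-tuples. Evaluate all forms on each tuple. For each pair of tuples, store the sum over every $\pi\in\Pi$. ■

**Proposition 4.5** *There is an absolute $\epsilon>0$ such that, for integer arrays with index range $N$ and entries of magnitude $N^{O(1)}$, all the values*

$$\min_w\{A(y,z,w)+B(x,z,w)+C(x,y,w)\}$$

*can be computed in $O(N^{4-\epsilon})$ expected time.*

**Proof:** Make the entries nonnegative and reveal their bits from the top. With each bit, a minimum $M$ becomes one of $2M,\dots,2M+3$. So it suffices to solve the following problem $O(\log N)$ times: given targets $D(x,y,z)$, decide for each triple whether some $w$ has $A+B+C=D$.

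Let $g=\lceil N^\rho\rceil$ for a small constant $\rho$. Put $\kappa=2g^4$ and $\beta=\kappa^{1/16}$, and choose a random prime $p\in[g^2,2g^2]$. Apply Lemma 4.3 with $e=e_1+5$. Cut the ranges of $x,w$ into groups $X,W$ of size $g$, and those of $y,z$ into groups $Y,Z$ of size $Q$, repeating indices to fill the last groups. For every $(x,y,z,W)$, we will count the $w\in W$ with $A+B+C\equiv D\pmod p$.

For $x\in X$, $w\in W$ and residues $a,d$, define $0/1$ vectors with coordinates $(x',w',r)\in X\times W\times\mathbb Z_p$ by

$$u^{x,d}_y=[\,x'=x,\ r\equiv d-C(x,y,w')\,],\qquad v^{w,a}_z=[\,w'=w,\ r\equiv a+B(x',z,w)\,].$$

Their inner product indicates whether $a+B(x,z,w)+C(x,y,w)\equiv d$. The tuple $u^{x,d}=(u^{x,d}_y)_{y\in Y}$ does not depend on $Z$, and $v^{w,a}=(v_z^{w,a})_{z\in Z}$ does not depend on $Y$. Evaluating all forms on all tuples therefore costs $N^3\kappa^{O(1)}$.

Fix $Y,Z,W$, and let $X$ always denote the group of $x$. For all $\pi,x,d$, compute the vector $M_{\pi xd}$ whose $(w,a)$ entry is $\sum_{t\in\pi}f_t(u^{x,d})g_t(v^{w,a})$. This costs $O(|\Pi|N\kappa^4)=O(Q^2N)$. Let $\chi_{yz}$ be the indicator vector of the pairs $(w,A(y,z,w)\bmod p)$. With $d\equiv D(x,y,z)$, the required count is

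$$\sum_{t\in T_{yz}}f_t(u^{x,d})\Big[\sum_{w\in W}g_t\big(v^{w,A(y,z,w)}\big)\Big]+\sum_{\pi\in\Pi_{yz}}\langle\chi_{yz},M_{\pi xd}\rangle .$$

Each bracket costs $O(g)$ and is shared by all $g$ indices in $X$. The first sums thus cost $O(\beta Q^2N)$ in total.

For each $\pi$, apply Corollary 4.4 to the list of $\chi_{yz}$ with $\pi\in\Pi_{yz}$ and to the $Np$ vectors $M_{\pi xd}$. The first lists have total length at most $\beta Q^2$. For small $\rho$, the preprocessing therefore costs

$$O\big(\beta Q^2Np/\kappa+\beta Q^2\kappa^{e_1}+|\Pi|Np\,\kappa^{e_1}\big)=O(Q^2N).$$

Each second sum then takes $O(\beta^2)=O(\sqrt g)$ time. Over all $Y,Z,W$, the counts cost $O(N^4/\sqrt g)$.

For each triple, scan the groups $W$ with nonzero count until a true solution is found. A nonsolution satisfies the congruence with probability $O(g^{-2}\log^2N)$. Unsuccessful scans thus cost $O(N^4g^{-1}\log^2N)$ in expectation, and successful ones cost $O(N^3g)$. A sufficiently small $\rho$ proves the claim. ■

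We pass from this product to convolutions as in [10]. Let $\lambda_1,\lambda_2$ be integer affine functions of $(s,t)$, with linear coefficients bounded by $H\ge1$. We want

$$\min_{0\le s\le N}\{h(s)+u(\lambda_1(s,t))+v(\lambda_2(s,t))\},\qquad t=0,\dots,N.\tag{3}$$

Extend $u,v$ by zero outside their tables, and extend $h$ by a large value. Choose nonzero integer vectors $\mathbf e_1,\mathbf e_2$, with entries bounded by $H$, along which $\lambda_1,\lambda_2$ respectively are constant. If these are parallel, regard the sum of the $u$ and $v$ terms as the first term and zero as the second, and replace $\mathbf e_2$ by an independent unit vector.

Let $\Delta=|\det(\mathbf e_1,\mathbf e_2)|\le2H^2$ and $R=\lceil\sqrt N\rceil$. By Cramer's rule, every integer point of $[0,N]^2$ has the form

$$(s,t)=(w,x)+R(y\mathbf e_1+z\mathbf e_2),\qquad 0\le w,x<\Delta R,\quad |y|,|z|\le2HR.$$

The three terms of (3) are independent of $x$, $y$ and $z$ respectively, and $t$ is independent of $w$. Apply Proposition 4.5 with index range $O(H^2\sqrt N)$, and then minimize over triples with the same $t$. This gives the following bound.

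**Theorem 4.6** *For integer tables with entries of magnitude $N^{O(1)}$, the values (3) can be computed in $O(H^8N^{2-\epsilon/2})$ expected time.*

## 5 $L_1$ Unimodal Regression on Arbitrary Windows

In this section, $\tilde O$ hides powers of $\log n$. Multiply the data by $n+1$, and break ties by setting $C(i,m,j)=F(i,m)+G(m,j)+m$. The integer $\min_mC$ then determines both $U$ and $\mu$.

Anchor every $c\ge1$ on $[c-2^r,c+2^r]\cap[0,n]$, where $2^r$ is the largest power of two dividing $c$. Do the same for the reversed sequence. This takes $\tilde O(n)$ time, after which any value of $F$ or $G$ costs $\tilde O(1)$.

Let $\ell=\Theta(n^{\delta/15})$ be a power of two, and assume by padding that $\ell$ divides $n$. A *block* is a set of positions $[p\ell,(p+1)\ell]$. For blocks $I=[i^-,i^+]$ and $M=[m^-,m^+]$, write $I<M$ if $i^+\le m^-$. For such a pair, use the anchor $c\in[i^+,m^-]$ divisible by the highest power of two. Its range contains both blocks. If either block is fixed, only $O(\log n)$ anchors occur.

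Let $\Gamma=\Gamma(I,M)$ be the set of $\gamma$ for which

$$[k_\gamma(i^+),k_\gamma(i^-)]\quad\text{and}\quad[z_\gamma(m^-),z_\gamma(m^+)]$$

overlap in positive length. Below, $a_t$ ranges over $t\in(i^-,i^+]$ and $b_t$ over $t\in(m^-,m^+]$. Membership in $\Gamma$ means

$$k_\gamma(i^-)>z_\gamma(m^-),\qquad z_\gamma(m^+)>k_\gamma(i^+),\qquad \gamma<\max a_t,\qquad\gamma\ge\min b_t.\tag{4}$$

Each condition defines a half-line. So $\Gamma$ is either empty or an interval $[\gamma^-,\gamma^+)$ whose ends are data values. Call $(I,M)$ *flat* if $\Gamma$ is empty. Otherwise, call it *regular* if $[\gamma^-,\gamma^+]$ contains no $a_t$ or $b_t$, and *irregular* if it contains one.

**Lemma 5.1** *On a flat pair, $F(i,m)$ is a function of $i$ plus a function of $m$. On a regular pair,*

$$F(i,m)=\alpha(i)+\beta(m)+S(\phi(m)-\psi(i)),$$

*where:*

- *(i) $\phi,\psi$ take values in $\{0,\dots,\ell\}$;*
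- *(ii) $|S(r)-S(0)-\gamma^-r|\le\ell|\Gamma|$ for $|r|\le\ell$;*
- *(iii) there are $\tilde O(\ell)$ possibilities for $(\alpha,\psi)$ when $I$ is fixed, and for $(\beta,\phi)$ when $M$ is fixed.*

*The type of the pair, and these functions at all arguments that occur, can be computed in $\tilde O(\ell)$ time.*

**Proof:** For $\gamma\notin\Gamma$, either one of the two ranges is a point or one lies weakly below the other. The integrand of (1) then depends on only one of $i,m$. This proves the flat case.

In the regular case, the ends of $\Gamma$ come from the first two conditions in (4). So the integrand equals $z_\gamma(m)$ below $\Gamma$ and $k_\gamma(i)$ above it, and the integral is

$$\int_{-\infty}^{\gamma^-}z_\gamma(m)\,d\gamma+\int_{\gamma^-}^{\infty}k_\gamma(i)\,d\gamma-\int_\Gamma\big(k_\gamma(i)-z_\gamma(m)\big)_+\,d\gamma .$$

The counts $\psi(i)=k_\gamma(i)-k_\gamma(i^+)$ and $\phi(m)=z_\gamma(m)-z_\gamma(m^-)$ do not depend on $\gamma\in\Gamma$. The stated formula therefore holds with

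$$\alpha(i)=F(i,c)+\sum_{i<t\le i^+,\ a_t>\gamma^-}a_t,\qquad\beta(m)=F(c,m)-\sum_{m^-<t\le m,\ b_t<\gamma^-}b_t,$$

$$S(r)=\text{const}+\gamma^-r-\int_\Gamma\big(k_\gamma(i^+)-z_\gamma(m^-)-r\big)_+\,d\gamma .$$

The last integral is $|\Gamma|$-Lipschitz in $r$, which gives (ii). The pair $(\alpha,\psi)$ is determined by $I$, the anchor, and the rank of $\gamma^-$ among the $a_t$. The same reasoning applies to $(\beta,\phi)$, which gives (iii).

Binary search finds $\Gamma$. All occurring values of $\phi(m)-\psi(i)$ appear with $i=i^+$ or $m=m^-$, so $O(\ell)$ evaluations of $F$ tabulate $S$. ■

Say that $\Gamma$ is *near* a real number $v$ if it is nonempty and $|\gamma^--v|\le8\ell^2|\Gamma|$.

**Lemma 5.2** *For fixed $I$ and $v$, only $\tilde O(\ell^3)$ blocks $M$ have $\Gamma(I,M)$ near $v$. The same holds with $M$ fixed and $I$ varying.*

**Proof:** Fix $I$, the anchor and $\gamma$. The $z$-ranges of different blocks $M$ have integer ends and disjoint interiors, and the $k$-range has length at most $\ell$. Hence $\gamma$ belongs to at most $\ell$ of the intervals $\Gamma(I,M)$.

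Intervals near $v$ with length in $[2^r,2^{r+1})$ lie within distance $O(\ell^22^r)$ of $v$, so there are $O(\ell^3)$ of them. Lengths are positive integers of size $n^{O(1)}$. There are thus $O(\log n)$ choices of $r$, and $O(\log n)$ anchors. The other case is symmetric. ■

By reversal, both lemmas apply to $G(m,j)$ on blocks $M<J$, with $J$ in the role of $I$. We mark the corresponding objects with primes.

A *box* $(I,J)$, with $I<J$, consists of the windows with $i\in I$ and $j\in J$. Its *cells* are the triples $I<M<J$. A cell is *flat* if either of its two pairs is flat, and *regular* if both are regular. In a regular cell, put

$$\mathbf p(m)=(\phi(m),\phi'(m)),\qquad\mathbf r(i,j)=(\psi(i),\psi'(j)),\qquad\mathbf g=(\gamma^-,\gamma'^-),$$

$$h(m)=\beta(m)+\beta'(m)+m,\qquad H(m)=h(m)+\mathbf g\cdot\mathbf p(m),$$

$$R(i,j)=\alpha(i)+\alpha'(j)+S(0)+S'(0)-\mathbf g\cdot\mathbf r(i,j).$$

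With $E=\ell(|\Gamma|+|\Gamma'|)$, Lemma 5.1 gives

$$|C(i,m,j)-R(i,j)-H(m)|\le E.\tag{5}$$

Let $H_0=\min_MH$. Call $m\in M$ *live* if $H(m)\le H_0+2E$. By (5), the best split in $M$ of every window of the box is live.

Suppose that some windows of the box are given targets $\theta(i,j)$. Call such a window *undecided* in the cell if $|R(i,j)+H_0-\theta(i,j)|\le E$. For the others, (5) determines whether $\min_{m\in M}C(i,m,j)\le\theta(i,j)$.

Call a cell *good* if it is flat, or if it is regular and the points $\mathbf p(m)$ of its live splits are collinear. Call it *bad* otherwise. The next proposition supplies the linear structure that Theorem 4.6 needs.

**Proposition 5.3**

- *(i) Fix a box and targets. In all but $\tilde O(\ell^{11})$ of its regular cells, the points $\mathbf r(i,j)$ of the undecided windows are collinear.*
- *(ii) For large $n$, there is a set of $\tilde O(n/\ell^2)$ blocks that contains $I$ or $J$ for every box $(I,J)$ with more than $3\ell^9$ bad cells.*

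**Proof:** Suppose that $\mathbf q_1,\mathbf q_2,\mathbf q_3\in\{0,\dots,\ell\}^2$ are not collinear, and that

$$|\mathbf g\cdot(\mathbf q_s-\mathbf q_1)-c_s|\le2E\qquad(s=2,3).\tag{6}$$

Let $\mathbf v$ solve $\mathbf v\cdot(\mathbf q_s-\mathbf q_1)=c_s$. The determinant is a nonzero integer, so Cramer's rule gives

$$\|\mathbf g-\mathbf v\|_\infty\le4\ell E\le8\ell^2\max(|\Gamma|,|\Gamma'|).$$

Therefore $\Gamma$ is near $v_1$, or $\Gamma'$ is near $v_2$.

(i) Three undecided windows with noncollinear points $\mathbf r$ satisfy (6), where the $c_s$ are differences of $\alpha+\alpha'-\theta$. So $\mathbf v$ is determined by the three windows and by $(\alpha,\psi)$ and $(\alpha',\psi')$. This leaves $\tilde O(\ell^8)$ possibilities in the box. By Lemma 5.2, each accounts for $\tilde O(\ell^3)$ cells.

(ii) Fix $M$. Three live splits with noncollinear points $\mathbf p$ satisfy (6), where the $c_s$ are differences of $-h$. So $\mathbf v$ is determined by the three splits and by $(\beta,\phi)$ and $(\beta',\phi')$, which leaves $\tilde O(\ell^5)$ possibilities. By Lemma 5.2, there is a set $X(M)$ of $\tilde O(\ell^8)$ blocks that contains $I$ or $J$ for every bad regular cell $(I,M,J)$.

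Any other bad cell has an irregular pair, say $(I,M)$. Its interval $\Gamma$ is near some $a_t$ or some $b_t$. The first alternative occurs for $\tilde O(\ell^4)$ blocks $M$ per $I$. The second occurs for $\tilde O(\ell^4)$ blocks $I$ per $M$, and we add these to $X(M)$. Treat $(M,J)$ likewise.

Only $\tilde O((n/\ell)\ell^8/\ell^9)=\tilde O(n/\ell^2)$ blocks belong to more than $\ell^9$ of the sets $X(M)$. A box that uses none of these blocks has at most $2\ell^9+\tilde O(\ell^4)\le3\ell^9$ bad cells. ■

### 5.1 Arbitrary Windows: Algorithms

By Lemma 3.1, the best split of every window in $(I,J)$ lies in the *span* $[\mu(i^-,j^-),\mu(i^+,j^+)]$. Call a box *heavy* if its span is longer than $\ell^{14}$. From now on, we consider only those cells whose middle block meets the span.

**Algorithm 2** Preprocessing and queries.

```
1: Solve all windows whose ends are multiples of ℓ, by Theorem 3.2.
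2: Classify the cells of every heavy box.
3: In one call to Theorem 3.2, solve and store all windows of the
   heavy boxes that have more than 3ℓ^9 bad cells.
4: Solve and store all windows of the other heavy boxes, as below.

Query(i, j): if the window is stored, return it. If i and j share a block,
   try every split. Otherwise try the splits of [i, j] in the span.
```

A query takes $\tilde O(\ell^{14})=O(n^\delta)$ time.

The windows of step 1 have nesting depth $O(n/\ell)$. By Proposition 5.3(ii), each window of step 3 has an end in a fixed set of $\tilde O(n/\ell)$ positions, so these windows have depth $\tilde O(n/\ell)$. Both steps cost $\tilde O(n^2/\ell)$.

Advancing $I$ and $J$ by one block gives a span that begins where the previous one ends. Along each of the $O(n/\ell)$ diagonals of boxes, the spans therefore have total length at most $n$. It follows that there are $O(n^2/\ell^{15})$ heavy boxes, with $O(n^2/\ell^2)$ cells in all. Step 2 costs $\tilde O(n^2/\ell)$.

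It remains to describe step 4. Consider a heavy box whose span meets $g\ge\ell$ blocks. Its windows form $2\ell+1$ chains, one for each value of $j-i$. We bisect all these chains simultaneously: first solve their middle windows, then the middle windows of the halves, and so on, for $O(\log\ell)$ rounds.

In each round, Lemma 3.1 confines the split of each current window to an interval, and intervals from one chain have disjoint interiors. Pair each current window with the blocks from $I$ to $J$ that meet its interval. This gives $O(\ell(g+\ell))=O(\ell g)$ pairs. Find $\min_mC$ for all current windows by simultaneous binary search on its value. This requires $O(\log n)$ *tests*. Each test fixes targets $\theta$ and decides, for every pair, whether $\min_{m\in M}C\le\theta$. A test treats a block $M$ in one of three ways.

**Flat cells.** Suppose that $(I,M)$ is flat; the other case is symmetric. The best split in $M$ does not depend on $i$. One Monge search finds it for every $j$ in $\tilde O(\ell)$ time, after which each pair costs $\tilde O(1)$.

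**Exceptions.** Use exhaustive search, in $\tilde O(\ell^3)$ time, if $M\in\{I,J\}$, if the cell is bad, or if its undecided windows have noncollinear points. By step 3 and Proposition 5.3(i), this costs $\tilde O(\ell^{14})$ per box and test, and hence $\tilde O(n^2/\ell)$ overall.

**Collinear cells.** In every remaining cell, (5) settles all pairs except those of the undecided windows. For these windows and the live splits, we can write

$$\mathbf p=\mathbf p_0+s(a,a'),\qquad\mathbf r=\mathbf r_0+t(b,b'),$$

with primitive integer directions and integers $0\le s,t\le\ell$. Let $\bar h(s)$ be the least $h(m)$ over live splits with parameter $s$, or a large value if there is none. Write $(o,o')=\mathbf p_0-\mathbf r_0$. By Lemma 5.1, the exact minimum over $M$ for an undecided window is

$$\alpha(i)+\alpha'(j)+\min_s\{\bar h(s)+S(o+as-bt)+S'(o'+a's-b't)\}.$$

This is an instance of (3). Let $\nu=\epsilon/18$. If one of $|a|,|a'|,|b|,|b'|$ exceeds $\ell^\nu$, then $s$ or $t$ takes only $O(\ell^{1-\nu})$ values, and direct evaluation costs $O(\ell^{2-\nu})$. Otherwise, Theorem 4.6 gives expected time $O(\ell^{8\nu+2-\epsilon/2})=O(\ell^{2-\nu})$.

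There are $O(n^2/\ell^2)$ cells, each involved in $\tilde O(1)$ tests, and $\tilde O(n^2/\ell)$ pairs in all. The expected preprocessing time is therefore $\tilde O(n^2/\ell^\nu)$. Taking $c_0=\nu/16$ proves our main result.

**Theorem 5.4** *There is an absolute constant $c_0>0$ with the following property. For every fixed $0<\delta\le1$, a sequence of $n$ integers of magnitude $n^{O(1)}$ can be preprocessed in $O(n^{2-c_0\delta})$ expected time, after which the exact $L_1$ unimodal error and an optimal split of any window are found in $O(n^\delta)$ time.*

In particular, for fixed $\zeta>0$, any $n^{2-\zeta}$ windows can be solved in truly subquadratic expected time.

## 6 Conclusion

For prefixes and sliding windows, $L_1$ unimodal regression costs $O(n\log K)$ in total. For arbitrary windows, the quadratic barrier can be broken, because the cases that approximation leaves undecided reduce to three-term convolutions. Theorem 4.2 shows that such convolutions cannot be avoided, although it is a reduction and not an unconditional lower bound.

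The true exponent for nested windows remains open. So does the extension of Theorem 5.4 to real or weighted data: Lemma 5.2 and the binary searches use bounded integer values, and the collinearity argument uses integer counts.
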